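# Dynamic Topic Modeling with Sparse Higher-Order Word Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Topic models with recovery guarantees usually treat words as independent given the topic weights. They therefore cannot separate direct interactions among words from co-occurrence caused by a shared topic. We study a model in which the word set of each document is a single draw from its own Markov random field of fixed order. The fields share an unknown hypergraph of bounded degree and have bounded local strength. This keeps occurrence probabilities away from zero and one, but does not require decay of correlations.

Suppose the parameters depend on a fixed number of latent topic weights through an unknown, possibly nonlinear, Lipschitz map whose effect is spread across the vocabulary. For a large vocabulary of size $p$, we give a polynomial-time algorithm that needs only $O(\log p)$ unlabeled documents per time window. With high probability it reports no false interaction, and it finds every interaction that has a fixed strength in a fixed fraction of the documents.

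Suppose further that interactions mix linearly, that each topic has order $p$ interactions of its own, and that non-degeneracy conditions hold. Then we recover the hypergraph of every topic exactly, and we estimate topics and weights from $n$ documents at the optimal rate $n^{-1/2}+p^{-1/2}$. No anchor words, anchor documents or warm start are needed, and all topics may have the same word frequencies. The main tool is an oracle inequality for a sequence of convex pseudo-likelihood programs. We also prove information-theoretic and low-degree lower bounds.

## 1 Introduction

Topic models explain a corpus through a small number of themes that documents combine in different proportions. Latent Dirichlet allocation and its dynamic version (Blei et al., 2003; Blei and Lafferty, 2006) are the standard Bayesian formulations. A second line of work gives efficient estimators with guarantees under anchor words or anchor documents (Arora et al., 2012; Klopp et al., 2023; Ke and Wang, 2024). In both lines a topic is a vector of word frequencies.

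Gao, Ye, Nie and Qu (2026) argue that frequencies are not enough, because overlapping topics may differ mainly in which words they use together. They represent a document as a hyperedge and introduce the H-Multinomial distribution, which separates occurrence from repetition. Under anchor documents and local regularity conditions, they show that projected gradient descent started near the truth has error of order $\log(n+p)/\sqrt{\min(n,p)}$.

In their model, however, the occurrence indicators are still independent given the topic weights. The question that motivates their work thus remains: *can genuine higher-order interactions be learned from a corpus, and can they identify topics that word frequencies cannot?* The obstacle is confounding. Every document has its own unobserved parameter and is seen once, and pooling documents creates dependence among words that do not interact.

Inouye et al. (2014) proposed admixtures of Markov random fields as topic models, to our knowledge without recovery guarantees. A single field can be learned from $O(\log p)$ identically distributed samples (Bresler, 2015; Hamilton et al., 2017; Klivans and Meka, 2017; Vuffray et al., 2020). Three works on unequal or scarce samples are closest to ours.

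- Anandkumar et al. (2012) recover the union graph of a *finite* mixture from $O(\log p)$ samples. Their rank test assumes an alphabet larger than the number of components, and its running time is exponential in the size of the graph separators.
- Dagan et al. (2021) bound the one-sample error for Ising models by the metric entropy of the parameter class. Their estimator is efficient for tractable convex classes, such as the span of *known* matrices.
- Sood and Shah (2026) analyze global empirical minimizers for two-component mixtures with a shared interaction matrix.

We allow a continuum of document parameters and interactions of any fixed order. All upper bounds assume bounded degree and bounded local strength (Assumption 3.1). We obtain three results.

First, the interaction hypergraph is recoverable in polynomial time when the variation between documents has low complexity and is not confined to a few coefficients (Theorem 4.2). For regular topic maps, $O(\log p)$ documents suffice (Corollary 4.1). This order is needed even when there is only one topic (Santhanam and Wainwright, 2012). The map need not be linear or known, and the weights need not follow any distribution.

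Second, interactions identify topics. We add linearly mixed interactions to the H-Multinomial model and assume that each topic has many of its own (Assumption 3.2). A globally convergent algorithm then recovers the topics and weights with squared error $O(1/n+1/p)$ (Theorem 4.3).

Third, we show that this rate is optimal. We also show that the separation scale needed for hypergraph recovery is attained, up to a logarithm, by a computationally unrestricted version of our method (Theorem 4.4).

Section 2 defines the distribution, and Section 3 presents the model and algorithms. Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in the supplement.

## 2 Text Representation via an Interaction Hypergraph

Following Gao et al. (2026), split the count vector of a document into its support $e\in\{0,1\}^p$ and its repetitions. Put $x=2e-\mathbf 1$. Fix an order $m\ge2$, let $\mathcal I$ be the family of nonempty subsets of $[p]$ of size at most $m$, and write $\chi_I(x)=\prod_{j\in I}x_j$.

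**Definition 2.1 (Interacting support distribution).** For $\theta\in\mathbb R^{\mathcal I}$, let
$$\mu_\theta(x)\propto\exp\Big\{\sum_{I\in\mathcal I}\theta_I\chi_I(x)\Big\},\qquad x\in\{\pm1\}^p .$$
The *width* of $\theta$ is $\max_j\sum_{I\ni j}|\theta_I|$. A family $S\subseteq\mathcal I$ is *$D$-sparse* if each word lies in at most $D$ of its members.

The local field at word $j$ is $h_j(\theta,x)=\sum_{I\ni j}\theta_I\chi_{I\setminus j}(x)$, and $\mathbb E(x_j\mid x_{-j})=\tanh h_j(\theta,x)$.

Put $\phi(q)=\frac12\log\{q/(1-q)\}$. If $\theta_{\{j\}}=\phi(q_j)$ and all other coefficients vanish, then $\mu_\theta$ is the Bernoulli layer of the H-Multinomial distribution. Our procedures use only the supports, so the conditional law of the repetitions may be arbitrary.

**Example 2.1.** Divide the vocabulary into disjoint groups of $m$ words, and distribute the groups equally among $K$ topics. In a document with weights $w$, give each group of topic $k$ the coefficient $w_k$, and set all other coefficients to zero. In every document, any $m-1$ indicators are independent fair coins. The matrix of occurrence probabilities is constant and says nothing about the topics. Theorem 4.3 nevertheless recovers them when the weight matrix is well conditioned.

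## 3 Dynamic Topic Modeling

### 3.1 General Principles

We impose no relation between time windows, and describe the method for one window with $n$ documents. For $T$ windows, run it on each and replace the failure probability $\delta$ by $\delta/T$. Topics and interactions may appear or disappear between windows, and topic labels are local to a window.

The method has three stages. It first estimates the parameters of all documents in mean square. It then pools documents with similar estimates to find the hypergraph. Finally, it extracts topics from the estimated interactions.

### 3.2 Model Specification

Let $M^*\in\mathbb R^{n\times\mathcal I}$ be a nonrandom matrix with rows $\theta_i^*$. Let $S^*$ consist of all singletons and all sets that index a nonzero column of $M^*$. For a matrix or vector with $n$ rows, put $\|Z\|_n=n^{-1/2}\|Z\|_F$.

**Assumption 3.1 (Sparse interactions).** The supports $x_i\sim\mu_{\theta_i^*}$ are independent. The family $S^*$ is $D$-sparse, and each $\theta_i^*$ has width at most $b$, where $b\ge1$.

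The constant $b$ is arbitrary, so long-range dependence within a document is allowed. Like the feasible region of Gao et al. (2026), the assumption bounds occurrence probabilities away from zero and one.

**Definition 3.1 (Regular topic map).** A map $\Phi$ from the probability simplex in $\mathbb R^K$ to $\mathbb R^{S^*}$ is *$\Lambda$-regular* if, for all $w,w'$,
$$\|\Phi(w)-\Phi(w')\|_\infty\le\Lambda\|w-w'\|_2,\qquad \|\Phi(w)-\Phi(w')\|_2\ge\Lambda^{-1}\sqrt p\,\|w-w'\|_2 .$$

The main example is the *interacting H-Multinomial model*
$$\theta^*_{i\{j\}}=\phi\big((WP^\top)_{ij}\big),\qquad \theta^*_{iI}=(W\Theta^\top)_{iI}\quad(|I|\ge2).\tag{3.1}$$
The rows of $W$ lie in the simplex, $P\in(0,1)^{p\times K}$ holds the baseline occurrence parameters, and column $k$ of $\Theta$ holds the interactions of topic $k$. The case $\Theta=0$ is the occurrence model of Gao et al. (2026).

Since $\phi'\ge2$, the map in (3.1) is regular if three conditions hold: $\Theta$ has bounded entries, $P$ is bounded away from zero and one, and the matrix obtained by stacking $P$ and $\Theta$ has smallest singular value of order $\sqrt p$.

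The next assumption is used only to identify individual topics. Call a row of $\Theta$ *private* to topic $k$ if its only nonzero entry is the $k$th. Call it *shared* if it has at least two nonzero entries.

**Assumption 3.2 (Identifiability).** Model (3.1) holds, and for constants $\Lambda\ge2$ and $\nu>0$:

1. The entries of $P$ lie in $[1/\Lambda,1-1/\Lambda]$, and $\|Wv\|_n\ge\|v\|_2/\Lambda$ for all $v$.
2. The nonzero entries of $\Theta$ have absolute value at least $1/\Lambda$.
3. Each topic has at least $\nu p$ private rows. No line through the origin of $\mathbb R^K$ is within distance $1/\Lambda$ of more than $\nu p/2$ shared rows.

Condition 3 is a separability condition on interactions. No word has to be exclusive to a topic, the columns of $P$ may coincide, and every document may be highly mixed.

### 3.3 Estimation

Write $Z_F$ for $Z$ with the columns outside $F$ set to zero. Write $Z^{(s)}$ and $Z^{(\le s)}$ for its parts of order $s$ and of order at most $s$. With $h_{ij}(Z)=h_j(Z_{i\cdot},x_i)$, define
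$$\mathcal L(Z)=\frac1n\sum_{i,j}\{\log\cosh h_{ij}(Z)-x_{ij}h_{ij}(Z)\},\qquad \|Z\|_h^2=\frac1n\sum_{i,j}h_{ij}(Z)^2 .$$
Up to a constant, $\mathcal L$ is the negative log pseudo-likelihood of Besag (1975). By Cauchy–Schwarz,
$$\|Z\|_h^2\le mD'\|Z\|_n^2\quad\text{if $Z$ is supported on a $D'$-sparse family.}\tag{3.2}$$

Let $\mathcal M_K(S)$ be the set of matrices supported on $S$ that have rank at most $K$ and row widths at most $b$. The *exhaustive estimator* minimizes $\mathcal L$ over the union of the sets $\mathcal M_K(S)$ with $S$ being $D$-sparse. To avoid this search we use two convex sets.

The first uses the max-norm (Srebro and Shraibman, 2005). Let $\|Z\|_{\max}$ be the minimum of $\max_i\|y_i\|_2\cdot\max_I\|z_I\|_2$ over all representations $Z_{iI}=\langle y_i,z_I\rangle$, and put
$$\mathcal G_K=\{Z:\ \text{all rows have width at most }b,\ \ \|Z\|_{\max}\le b\sqrt K\}.$$

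The second adapts the sparse PCA relaxation of d'Aspremont et al. (2007) to degree constraints.

**Definition 3.2 (Degree relaxation).** A matrix $Z$ belongs to $\mathcal B$ if $Z_{iI}=\langle u_i,v_I\rangle$ for some vectors $u_i,v_I$, and there are numbers $\lambda_j\ge0$ such that
$$\frac1n\sum_i\|u_i\|_2^2\le1,\qquad\sum_j\lambda_j\le1,\qquad\sum_{I\ni j}\sum_{J\ni l}|\langle v_I,v_J\rangle|\le\frac{\lambda_j+\lambda_l}2\quad\text{for all }j,l\in[p].$$

These constraints are convex in $\lambda$ and the Gram matrix of the vectors. Hence $\mathcal B$ is compact, convex and symmetric.

### 3.4 Algorithms

Two difficulties shape the first algorithm. A single convex fit gives only a slow rate, so we repeatedly shrink the feasible set, as in the multi-stage method of Agarwal et al. (2012). Also, many small high-order coefficients can imitate one low-order coefficient, so we sparsify from the highest order downward, as Vuffray et al. (2020) do for a single field. Put
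$$\tau_1^2=1+p\sqrt{\frac{\log(p/\delta)}n},\qquad\tau_2^2=1+\frac{p\log p+\log(1/\delta)}n .$$

**Algorithm 1 (Document parameters).** The inputs are a rank $K$, an approximation level $a\ge0$, and a sufficiently large constant $C_0=C_0(m,D,b)$. Start with $L=0$ and $\rho=b\sqrt p$. Repeat the following $\lceil\log_2(b^2p)\rceil$ times.

1. Set $R=m\sqrt{4mDK}\,\rho$, $\ \mathcal F=\mathcal G_K\cap(L+R\mathcal B)$ and $\epsilon^2=1+a^2+K\tau_1\rho$.
2. For $s=m,m-1,\dots,1$:
   - Let $\hat Z$ minimize $\mathcal L$ over $\mathcal F$ to within $1$.
   - Scan the $s$-sets in decreasing order of $\|\hat Z_{\cdot I}\|_n$. Accept a set if each of its words lies in fewer than $D$ previously accepted $s$-sets. Call the accepted family $\hat F$.
   - Let $L_s$ be a best rank-$K$ approximation of $\hat Z_{\hat F}$, and put $\rho_s=C_0^{m-s+1}\epsilon$.
   - Add the constraint $\|Z^{(s)}-L_s\|_h\le\sqrt{2mD}\,\rho_s$ to $\mathcal F$.
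3. Set $L=\sum_sL_s$ and $\rho=\rho_1$.

Return $\hat M=L$, with rows $\hat\theta_i$.

The second stage is kernel-weighted logistic regression. Kolar et al. (2010) use this device with an observed time index. Here the kernel is built from the same data that it weights.

**Algorithm 2 (Hypergraph).** The inputs are a pilot estimate $\hat M$ and numbers $\sigma,\pi,\beta>0$. For each center $i_0\in[n]$, put
$$\kappa_i=\big(1-4\|\hat\theta_i-\hat\theta_{i_0}\|_2/\sigma\big)_+ .$$
If $\sum_i\kappa_i<\pi n/4$, reject the center and set $\check\theta_{i_0}=0$. Otherwise put $\omega_i=\kappa_i/\sum_{i'}\kappa_{i'}$, and do the following for each word $j$ and for $s=m,\dots,1$.

1. Minimize $\sum_i\omega_i\{\log\cosh h_j(f,x_i)-x_{ij}h_j(f,x_i)\}$ to within $1/n$. The vector $f=(f_I)_{I\ni j}$ must satisfy $\|f\|_1\le b$ and vanish on the unselected sets of order greater than $s$.
2. Select the $D$ sets of order $s$ with largest $|f_I|$, or all of them if there are fewer.

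Let $\check\theta_{i_0I}$ be the final coefficient of $I$ obtained at $j=\min I$. Return the matrix $\check M$ with these rows. Also return the family $\hat S$ of all singletons and all $I$ with $\max_i|\check\theta_{iI}|\ge\beta/2$.

The last stage clusters the directions of columns, an idea from sparse source separation (Bofill and Zibulevsky, 2001). Put $d(y,y')=\min(\|y-y'\|_n,\|y+y'\|_n)$ and $t_0=1/(10b\Lambda^2)$.

**Algorithm 3 (Topics).** The constants $\epsilon_0,K_1,C_1,C_2$ are chosen in the proof of Theorem 4.3. Start with $Z=\check M_{\hat S}$ and $\epsilon=\epsilon_0$. Repeat the following $\lceil\log_2p\rceil+1$ times.

1. *Directions.* Normalize each nonzero column of order at least two to $\hat g_I=Z_{\cdot I}/\|Z_{\cdot I}\|_n$. Put $\mathcal N_I=\{J:d(\hat g_J,\hat g_I)\le t_0\}$, and call $I$ *popular* if $|\mathcal N_I|\ge3\nu p/4$. Choose a maximal collection of popular sets whose directions are more than $3t_0$ apart. For each chosen $I$, average the $\hat g_J$ over $J\in\mathcal N_I$, with signs aligned to $\hat g_I$. These averages are the columns of $\hat G$.
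2. *Factors.* Let $\hat c$ minimize $\|\hat Gc-\mathbf 1\|_n$. Project the rows of $\hat G\operatorname{diag}(\hat c)$ onto the simplex to get $\hat W$. Regress the columns of $Z$ of order at least two on $\hat W$ to get $\hat\Theta$. Apply $\phi^{-1}$ entrywise to the singleton columns, regress them on $\hat W$, and clip to $[1/\Lambda,1-1/\Lambda]$ to get $\hat P$.
3. *Refit.* Let $L$ be the matrix (3.1) at $(\hat W,\hat P,\hat\Theta)$. Let the new $Z$ minimize $\mathcal L$, to within $1$, over the matrices in $\mathcal G_{K_1}\cap(L+C_1\epsilon\sqrt p\,\mathcal B)$ that are supported on $\hat S$. Replace $\epsilon^2$ by $\epsilon^2/2+C_2(1/n+1/p)$.

Return the last $(\hat W,\hat P,\hat\Theta)$. For $I\in\hat S$ with $|I|\ge2$, regress $\check M_{\cdot I}$ on $\hat W$, and put $I$ in $\hat S_k$ if the $k$th coefficient exceeds $1/(2\Lambda)$ in absolute value.

**Remark 3.1.** Every program above is convex and has size polynomial in $n$ and $p^m$. The proofs are unchanged, apart from constants, if the bounds defining the semidefinite feasible sets are doubled. After doubling, a nonempty feasible set contains a ball of inverse-polynomial radius in its free variables: add small multiples of the identity to the Gram matrices and $1/(2p)$ to each $\lambda_j$. The ellipsoid method therefore runs in time polynomial in $n$, $p^m$ and $\log(1/\delta)$, with an exponent that does not depend on $D$, $b$ or $K$. If a step is infeasible, the algorithm stops with an arbitrary output.

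## 4 Theoretical Properties

Throughout, $p\ge4$ and $\delta\in(0,1/2)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(m,D,b)$ and may change between occurrences.

### 4.1 Regularity Assumptions

A latent variable that affects only two words can have exactly the same effect as an interaction between them. Hypergraph recovery therefore requires latent effects to be spread out. Our condition is a nonlinear counterpart of the incoherence used by Chandrasekaran et al. (2012) for Gaussian models.

**Assumption 4.1 (Diffuse heterogeneity).** For numbers $\sigma>0$ and $\gamma\ge0$, any two documents with $\|\theta_i^*-\theta_{i'}^*\|_2\le\sigma$ satisfy $\|\theta_i^*-\theta_{i'}^*\|_\infty\le\gamma$.

Call document $i$ *$\pi$-typical* if at least $\pi n$ rows of $M^*$ lie within Euclidean distance $\sigma/32$ of $\theta_i^*$. Let $S^*(\beta,\pi)$ be the family of sets $I$ with $|\theta^*_{iI}|\ge\beta$ for some $\pi$-typical $i$.

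### 4.2 Main Results

The first theorem needs no separation and no lower bound on singular values or coefficients.

**Theorem 4.1 (Oracle inequality).** *Let Assumption 3.1 hold, and suppose that $\|M^\circ-M^*\|_n\le a$ for some $M^\circ\in\mathcal M_K(S^*)$. With probability at least $1-\delta$,*
$$\frac1n\sum_{i=1}^n\|\hat\theta_i-\theta_i^*\|_2^2\le C(a^2+K^2\tau^2),$$
*where $\tau=\tau_1$ for Algorithm 1 and $\tau=\tau_2$ for the exhaustive estimator.*

The zero estimator can have error of order $p$. For fixed $K$ and $a=0$, Algorithm 1 has error $o(p)$ as soon as $p\to\infty$ and $n/\log p\to\infty$. Its error is $O(1)$ once $n\ge p^2\log(p/\delta)$. For Ising models, the bound for the exhaustive estimator is of the type given by the entropy theorem of Dagan et al. (2021). The main content here is the polynomial-time bound.

**Theorem 4.2 (Hypergraph recovery).** *Let the conditions of Theorem 4.1 and Assumption 4.1 hold, and let $\beta,\pi\in(0,1]$. Run Algorithm 2 with either pilot, and let $\tau$ be the corresponding quantity. Suppose that*
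$$\gamma\le c\beta,\qquad\sigma\ge\frac{C(a+K\tau)}{\pi\beta^2},\qquad n\ge\frac{C\{K\log(n+1)+\log(p/\delta)\}}{\pi^2\beta^4}.$$
*Then, with probability at least $1-2\delta$,*
$$S^*(\beta,\pi)\subseteq\hat S\subseteq S^*,$$
*and $\|\check\theta_i-\theta_i^*\|_\infty\le\beta/4$ for all but at most $\pi n/2$ of the $\pi$-typical documents.*

The matrix $M^*$ itself need not have low rank. This allows unknown nonlinear topic maps.

**Corollary 4.1 (Logarithmic sample size).** *Fix $m,D,b,K,\Lambda$ and $\beta,\pi_0\in(0,1]$. There are constants $c_0,C>0$, depending only on these, with the following property. Let Assumption 3.1 hold. Suppose that $\max_i\|\theta_i^*-\Phi(w_i)\|_\infty\le c_0$ for an unknown $\Lambda$-regular map $\Phi$ and arbitrary weights $w_i$, and that*
$$p\ge C,\qquad n\ge C\log(p/\delta).$$
*Then Algorithms 1 and 2, suitably tuned, satisfy the following with probability at least $1-\delta$.*

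1. *$\hat S\subseteq S^*$, and $\hat S$ contains every $I$ with $|\theta_{iI}^*|\ge\beta$ in at least $\pi_0n$ documents.*
2. *$\|\check\theta_i-\theta_i^*\|_\infty\le\beta/4$ for all but at most $\pi_0n$ documents.*

The slack $c_0$ permits drift inside a window. If every interaction meets the strength condition in part 1, recovery is exact.

**Theorem 4.3 (Topics without anchor words or anchor documents).** *Let Assumptions 3.1 and 3.2 hold. There is a constant $C=C(m,D,b,K,\Lambda,\nu)$ such that the following holds when $p\ge C$ and $n\ge C\log(p/\delta)$. With probability at least $1-\delta$, after one relabeling of the topics, Algorithms 1–3 give*
$$\hat S_k=\{I:\Theta_{Ik}\ne0\}\quad\text{for every }k,$$
$$\frac1n\|\hat W-W\|_F^2+\frac1p\|\hat P-P\|_F^2+\frac1p\|\hat\Theta-\Theta\|_F^2\le C\Big(\frac1n+\frac1p\Big).\tag{4.1}$$

This is the rate in Corollary 4.1 of Gao et al. (2026) without its logarithmic factor. It holds for dependent words, and it needs neither an initialization nor a curvature assumption. The two results are not nested, because ours uses the interactions for identification and does not apply when $\Theta=0$.

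### 4.3 Lower Bounds

**Theorem 4.4.** *Let $D\ge2$.*

*(a) There is an absolute constant $c>0$ such that, if $\sigma^2\le c(1+p/n)$, no procedure achieves $S^*(\frac12,\frac12)\subseteq\hat S\subseteq S^*$ with probability at least $2/3$ for every $M^*$ of rank at most two that satisfies Assumptions 3.1 and 4.1 with $\gamma=0$.*

*(b) Let $K\ge2$, $b\ge2$, $\nu\le1/(2mK)$, $n\ge K$ and $p\ge mK$, and let $\Lambda$ be large enough in terms of $K$. Over the models of Theorem 4.3, every estimator has worst-case expected loss at least $c(m,K)(1/n+1/p)$. The loss is the left side of (4.1), minimized over relabelings.*

*(c) For each $u\in(0,1]$ there is a prior on rank-one matrices satisfying Assumption 3.1, with $\|M^*\|_n^2=\lfloor p/2\rfloor u^2$, that has the following property. Let $d\ge1$ and $\eta=\sqrt n\,u^2(d+\log p)\le c$. Then every polynomial $f$ of degree at most $d$ in the data satisfies*
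$$|\mathbb E_{\rm prior}f-\mathbb E_0f|\le C\eta\sqrt{\operatorname{Var}_0f}.$$
*The subscript $0$ refers to $M^*=0$, and $c,C$ are absolute constants.*

For $a=0$ and fixed $K,\beta,\pi,\delta$, part (a) and Theorem 4.2 place the critical value of $\sigma^2$ between the orders $1+p/n$ and $1+p\log p/n$.

Part (c) concerns the term $p/\sqrt n$ in the bound for Algorithm 1. An estimator with squared error much smaller than $pu^2$ would distinguish the prior from $M^*=0$. In the low-degree framework (Kunisky et al., 2019), part (c) is therefore evidence that efficient algorithms need this term, up to logarithms. It is not an unconditional lower bound on running time. The gap resembles the one in sparse PCA (Berthet and Rigollet, 2013).

## 5 Conclusion

Sparse word interactions of any fixed order can be separated from diffuse, low-dimensional topic effects in polynomial time, with logarithmically many documents. When topics have enough interactions of their own, these identify the topics even if word frequencies carry no information.

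Several limits remain. Bounded width describes long documents, so the results do not cover documents that use a vanishing fraction of the vocabulary. We do not estimate repetition intensities. The constants and the convex programs are large, and we report no experiments. We also do not know whether polynomial-time hypergraph recovery is possible for $\sigma^2$ between the orders $1+p\log p/n$ and $1+p\sqrt{\log p/n}$.

## Supplementary Material

Appendix A proves the main results from three lemmas, which are stated and proved in Appendix B. Both use the following variables.

The *graph* of a family joins two words when some member contains both. Let $N[I]$ be the closed neighborhood of $I$ in the graph of $S^*$. For $|A|\le m$, define the inverse-probability weight
$$\psi_{iA}(x)=\frac{\chi_A(x)}{2^{|A|}\mu_{\theta_i^*}(x_A\mid x_{-A})},$$
which is related to the screening weights of Vuffray et al. (2020). It depends only on $x_{N[A]}$, and $|\psi_{iA}|\le e^{2mb}$. Moreover, $\mathbb E(\psi_{iA}\chi_{A'}\mid x_{-A})$ is the uniform average of $\chi_A\chi_{A'}$ over $x_A$. When $|A'|\le|A|$, this average equals $\mathbf 1\{A=A'\}$.

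For $j\in I\cap J$, define the *noise variables*
$$\zeta^{1}_i(j,I,J)=\mathbf 1\{I=\{j\}\}\,\{x_{ij}-\tanh h_{ij}(M^*)\}\,\chi_{J\setminus j}(x_i),$$
$$\zeta^{2}_i(j,I,J)=\mathbf 1\{|J|\le|I|\}\,\psi_{i,I\setminus j}(x_i)\,\chi_{J\setminus j}(x_i)-\mathbf 1\{I=J\}.$$
Both types have the following property.

**(N)** The variable is bounded by $C$, depends only on the coordinates of $x_i$ in $J\cup N[I]$, and has mean zero given the coordinates outside $I$.

For $j\in I$, $|I|=s$ and any coefficient vector $v$, expanding $h_j$ gives
$$\psi_{i,I\setminus j}(x_i)\,h_j(v^{(\le s)},x_i)=v_I+\sum_{J\ni j}v_J\,\zeta_i^2(j,I,J).\tag{S.1}$$

### Appendix A: Proofs of the Main Results

#### A.1 Proof of Theorem 4.1

*Algorithm 1.* Work on the event of Lemma B.2(a). We show that every round begins with $\|L^{(s)}-M^{\circ(s)}\|_n\le\rho$ for all $s$. This holds initially, because a vector of width at most $b$ has Euclidean norm at most $b\sqrt p$.

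Assume it holds at the start of a round. Each $L^{(s)}-M^{\circ(s)}$ has rank at most $2K$ and a $2D$-sparse support. By Lemma B.1, $M^\circ\in\mathcal F$ after step 1.

We use downward induction on $s$. Suppose that $M^\circ$ is still feasible at stage $s$, and put $\Delta=\hat Z-M^\circ$. Then $\Delta\in2R\mathcal B$. For $s'>s$, both $\hat Z$ and $M^\circ$ satisfy the added constraint, so $\|\Delta^{(s')}\|_h\le2\sqrt{2mD}\,\rho_{s'}$.

Let $S_s^*$ be the order-$s$ part of $S^*$, and let $F=\hat F\cup S_s^*$. Since $\sqrt KR\le CK\rho$, parts (i) and (ii) of Lemma B.3 give
$$\|\Delta_F\|_n\le C\Big(\epsilon+\sum_{s'>s}\rho_{s'}\Big).\tag{A.1}$$

Suppose that $I\in S_s^*$ was not accepted. Then some word of $I$ lies in $D$ accepted sets whose columns are at least as large as that of $I$. At most $D-1$ of these sets belong to $S^*$. Hence some $J\in\hat F\setminus S^*$ meets $I$ and satisfies
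$$\|\hat Z_{\cdot I}\|_n\le\|\hat Z_{\cdot J}\|_n=\|\Delta_{\cdot J}\|_n .$$
Each $J$ meets at most $mD$ members of $S^*$, so $\|\hat Z_{S_s^*\setminus\hat F}\|_n\le\sqrt{mD}\,\|\Delta_F\|_n$.

Now $\hat Z_{\hat F}-M^{\circ(s)}=\Delta_F-\hat Z_{S_s^*\setminus\hat F}$. Rank truncation at most doubles the distance to a matrix of rank at most $K$. Therefore
$$\|L_s-M^{\circ(s)}\|_n\le2(1+\sqrt{mD})\|\Delta_F\|_n\le C\,C_0^{m-s}\epsilon\le\rho_s,$$
provided $C_0\ge C$, where $C$ does not depend on $C_0$. By (3.2), $M^\circ$ satisfies the new constraint. This completes both inductions.

Since $\tau_1\ge1$, the radii obey
$$\rho_{\rm new}^2=C_0^{2m}(1+a^2+K\tau_1\rho)\le\tfrac12\rho^2+C(a^2+K^2\tau_1^2).$$
After $\lceil\log_2(b^2p)\rceil$ rounds, $\rho^2\le C(a^2+K^2\tau_1^2)$. Finally, $\|\hat M-M^*\|_n\le\sqrt m\,\rho+a$.

*Exhaustive estimator.* There are at most $(p^m+1)^{Dp}$ families $S$ that are $D$-sparse. Apply Lemma B.2(b) to every $U=S\cup S^*$. By a union bound, (B.1) holds for all of them with $\tau=\tau_2$.

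Put $\Delta=\hat M-M^\circ$. Lemma B.1 gives $\Delta\in\sqrt{4mDK}\,\|\Delta\|_n\mathcal B$. Lemma B.3(iii) then gives $\|\Delta\|_n^2\le C(1+a^2+K\tau_2\|\Delta\|_n)$, which implies the claim. ∎

#### A.2 Proof of Theorem 4.2

By Theorem 4.1, with probability at least $1-\delta$, both $\|\hat M-M^*\|_n$ and $\|\hat M-M^\circ\|_n$ are at most $\rho=C(a+K\tau)$. Put
$$\eta^2=\frac{K\log(n+1)+\log(p/\delta)}n,\qquad\varepsilon=\frac{C(\eta+\rho/\sigma)}\pi,\qquad\varepsilon'=\gamma+\sqrt\varepsilon .$$
By the choice of constants in the hypotheses, $\varepsilon'$ is as small a constant multiple of $\beta$ as we need.

**Step 1: the weights do not overfit.** The rows $\theta_i^\circ$ of $M^\circ$ are fixed points in a space of dimension at most $K$. Balls in that space have VC dimension at most $K+1$, so they cut out at most $(n+1)^{K+1}$ subsets $A\subseteq[n]$. By Hoeffding's inequality, with probability at least $1-\delta$,
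$$\Big|\frac1n\sum_{i\in A}\zeta_i\Big|\le C\eta$$
for all these subsets and all noise variables.

Fix a center $i_0$ that was not rejected, and put $\kappa_i^\circ=(1-4\|\theta_i^\circ-\hat\theta_{i_0}\|_2/\sigma)_+$. A ball of the ambient space meets the row space of $M^\circ$ in a ball, possibly empty. So every set $\{i:\kappa_i^\circ>t\}$ is one of the subsets above, whatever the value of $\hat\theta_{i_0}$.

Integrating over $t\in(0,1)$ gives $|n^{-1}\sum_i\kappa_i^\circ\zeta_i|\le C\eta$. Also, $n^{-1}\sum_i|\kappa_i-\kappa_i^\circ|\le4\rho/\sigma$. Hence
$$\Big|\sum_i\omega_i\zeta_i\Big|\le\varepsilon\quad\text{for every noise variable.}\tag{A.2}$$

**Step 2: the weighted documents are nearly homogeneous.** Call $i$ *good* if $\|\hat\theta_i-\theta_i^*\|_2\le\sigma/32$. By Markov's inequality, at most $32\rho n/\sigma\le\pi n/2$ documents are not good. Their total $\omega$-weight is at most $\varepsilon<1$.

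Let $i_1$ be any good document of positive weight. Every good document $i$ of positive weight has $\|\theta_i^*-\theta_{i_1}^*\|_2\le\sigma/2+\sigma/16$. Assumption 4.1 then gives $\|\theta_i^*-\theta_{i_1}^*\|_\infty\le\gamma$.

Fix a word $j$ and put $f^*=(\theta^*_{i_1I})_{I\ni j}$. It follows that
$$\sum_i\omega_i\{h_j(f^*,x_i)-h_{ij}(M^*)\}^2\le D^2\gamma^2+4b^2\varepsilon\le C\varepsilon'^2.\tag{A.3}$$

**Step 3: the local regressions are accurate.** At stage $s$, obtain $f^\circ$ from $f^*$ by setting the unselected entries of order greater than $s$ to zero. This vector is feasible. We show by downward induction that $\|f^\circ-f^*\|_1\le C\varepsilon'$. For $s=m$ there is nothing to prove.

Let $\hat f$ be the fit at stage $s$, let $v=\hat f-f^\circ$, and put $\|v\|_\omega^2=\sum_i\omega_ih_j(v,x_i)^2$. Note that $\|v\|_1\le2b$. Strong convexity of $\log\cosh$ on $[-b,b]$ gives
$$c\|v\|_\omega^2\le\frac1n+\sum_i\omega_i\{x_{ij}-\tanh h_j(f^\circ,x_i)\}h_j(v,x_i)\le\frac1n+2b\varepsilon+C\varepsilon'\|v\|_\omega .$$
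The second inequality uses (A.2) for $\zeta^1$, (A.3) and the induction hypothesis. Thus $\|v\|_\omega\le C\varepsilon'$.

Average (S.1) with the weights $\omega_i$ and apply (A.2) to $\zeta^2$. For every order $s'$, this gives
$$\|v^{(s')}\|_\infty\le e^{2mb}\big(\|v\|_\omega+\|v^{(>s')}\|_1\big)+2b\varepsilon .$$
For $s'\ge s$, the vector $v^{(>s')}$ has at most $mD$ nonzero entries. Taking $s'=m,\dots,s$ in turn gives $\|v^{(s')}\|_\infty\le C\varepsilon'$ for all $s'\ge s$.

Suppose a set $I$ of order $s$ with $f_I^*\ne0$ is not selected. Then some selected $J$ has $f_J^*=0$ and $|\hat f_J|\ge|\hat f_I|$. So $|f_I^*|\le2\|v^{(s)}\|_\infty$. There are at most $D$ such sets $I$, which completes the induction. At $s=1$ we obtain $\|\hat f-f^*\|_\infty\le C\varepsilon'$. Therefore
$$\|\check\theta_{i_0}-\theta_{i_1}^*\|_\infty\le\beta/4.\tag{A.4}$$

**Step 4: conclusion.** Inequality (A.4) gives $\hat S\subseteq S^*$.

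Let $i$ be $\pi$-typical. At least $\pi n/2$ good documents have parameters within $\sigma/32$ of $\theta_i^*$. Their estimates are pairwise within $\sigma/8$. If one of them is the center $i_0$, all of them have $\kappa\ge1/2$, so this center is not rejected.

Taking $i_1=i_0$ in (A.4) gives $\|\check\theta_{i_0}-\theta_i^*\|_\infty\le\beta/4+\gamma\le\beta/2$. Hence $S^*(\beta,\pi)\subseteq\hat S$. If $i$ is itself good, take $i_0=i_1=i$ to obtain the last assertion. ∎

#### A.3 Proof of Corollary 4.1

On $\mathbb R^{S^*}$ we have $\|\cdot\|_2\le\sqrt{Dp}\,\|\cdot\|_\infty$. Take $\sigma=c_1\sqrt p$ and require $c_0\le c_1/(128\sqrt D)$. If $\|\theta_i^*-\theta_{i'}^*\|_2\le\sigma$, regularity gives $\|w_i-w_{i'}\|_2\le2\Lambda c_1$. Hence Assumption 4.1 holds with $\gamma=(2\Lambda^2+1)c_1$. Fix $c_1$ so that $\gamma\le c\beta$.

Partition the simplex into $N$ cells of diameter at most $c_1/(64\Lambda\sqrt D)$. Documents in one cell have parameters within $\sigma/32$ of each other. With $\pi=\pi_0/(2N)$, at most $\pi_0n/2$ documents are not $\pi$-typical.

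Next take a partition into $K'$ cells of diameter at most $c_0$. Replace each row of $M^*$ by the row of a representative document in its cell, as in Chatterjee (2015). This gives $M^\circ\in\mathcal M_{K'}(S^*)$ with $a=(\Lambda+2)c_0\sqrt{Dp}$. Then
$$\frac{a+K'\tau_1}\sigma=\frac{(\Lambda+2)c_0\sqrt D}{c_1}+\frac{K'}{c_1}\Big(\frac1p+\sqrt{\frac{\log(p/\delta)}n}\Big)^{1/2}.$$
Neither $c_1$ nor $\pi$ depends on $c_0$. Choose $c_0$ small, which fixes $K'$, and then choose $C$ large. All conditions of Theorem 4.2 now hold with rank $K'$ and with $\delta/2$ in place of $\delta$.

Any $\pi_0n$ documents include a typical one, which proves part 1. Part 2 follows from $\pi_0n/2+\pi n/2\le\pi_0n$. ∎

#### A.4 Proof of Theorem 4.3

In this proof, constants may also depend on $K,\Lambda,\nu$.

**Step 1: extraction is stable.** We claim that there is $\epsilon_0>0$ with the following property. If $Z$ is supported on $S^*$ and $\|Z-M^*\|_n\le\epsilon\sqrt p$ with $\epsilon\le\epsilon_0$, then steps 1 and 2 of Algorithm 3 give, after relabeling,
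$$\|\hat W-W\|_n+p^{-1/2}\|\hat P-P\|_F+p^{-1/2}\|\hat\Theta-\Theta\|_F\le C\epsilon.\tag{A.5}$$

Consider $J\in S^*$ with $|J|\ge2$. Then $\Lambda^{-2}\le\|M^*_{\cdot J}\|_n\le b$. Let $g_J$ be this column normalized, and put $e_J=\|Z_{\cdot J}-M^*_{\cdot J}\|_n$. Whenever $\hat g_J$ is defined, $\|\hat g_J-g_J\|_n\le2\Lambda^2e_J$. Call $J$ *accurate* if $2\Lambda^2e_J\le t_0/4$. For small $\epsilon_0$, fewer than $\nu p/4$ sets are inaccurate.

Each topic thus has more than $3\nu p/4$ accurate private sets. Their estimated directions are within $t_0/2$ of each other, so they are all popular.

Conversely, let $I$ be popular. Then $\mathcal N_I$ contains more than $\nu p/2$ accurate sets, and any two of them satisfy $d(g_J,g_{J'})\le3t_0$. By condition 1 of Assumption 3.2, the row $\Theta_{J\cdot}$ is then within $3t_0b\Lambda<1/\Lambda$ of the line through $\Theta_{J'\cdot}$. By condition 3, one of these sets is private, say to topic $k$. By condition 2, all of them are private to $k$.

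Put $G_k=W_{\cdot k}/\|W_{\cdot k}\|_n$. We have shown that $d(\hat g_I,G_k)\le5t_0/4$. For $k\ne l$, condition 1 gives $d(G_k,G_l)\ge1/\Lambda>6t_0$. Hence exactly one popular set is chosen for each topic.

For a chosen $I$, fix the sign of $G_k$ that is nearest to $\hat g_I$. Every aligned $\hat g_J$ with $J\in\mathcal N_I$ is within $Ce_J$ of this signed vector. For accurate $J$ this was shown above. For inaccurate $J$ it holds because the distance is at most $2$ and $e_J\ge c$. By Cauchy–Schwarz, the mean of $e_J$ over $\mathcal N_I$ is at most $C\epsilon$.

Therefore $\|\hat G-G\|_n\le C\epsilon$, where $G$ has columns $\pm G_k$. The smallest singular value of $G/\sqrt n$ is at least $1/\Lambda$. The solution of $Gc=\mathbf 1$ is $c_k=\pm\|W_{\cdot k}\|_n$, and $G\operatorname{diag}(c)=W$. The identity $\hat c-c=\hat G^+(G-\hat G)c$ gives $\|\hat c-c\|_2\le C\epsilon$. Projection onto the simplex does not increase the error, so $\|\hat W-W\|_n\le C\epsilon$.

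Writing $Z'$ for the columns of $Z$ of order at least two, we have
$$\hat\Theta^\top-\Theta^\top=\hat W^+\{(Z'-W\Theta^\top)+(W-\hat W)\Theta^\top\}.$$
Here $\|\hat W^+\|_{\rm op}\le C/\sqrt n$ and $\|\Theta\|_F\le\Lambda b\sqrt p$, which bounds the error of $\hat\Theta$. The same argument applies to $\hat P$, because $\phi^{-1}$ is Lipschitz. This proves (A.5).

**Step 2: initialization.** The private rows give $\|\Theta v\|_2\ge\sqrt{\nu p}\,\|v\|_2/\Lambda$, and every row of $\Theta$ has norm at most $\Lambda b$. So the map (3.1) is regular. Apply Corollary 4.1 with small constants $\beta$ and $\pi_0$. Then
$$\max_I\|\check M_{\cdot I}-M^*_{\cdot I}\|_n^2\le\beta^2+4b^2\pi_0.\tag{A.6}$$
Choose $\beta$ and $\pi_0$ so that the right side is less than $\min(\Lambda^{-4},\epsilon_0^2/D)$.

Every nonzero column of order at least two has squared norm at least $\Lambda^{-4}$. It therefore has at least $\pi_0n$ entries of absolute value at least $\beta$. Thus $\hat S=S^*$, and the initial $Z$ satisfies $\|Z-M^*\|_n\le\epsilon_0\sqrt p$.

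**Step 3: the truth is feasible.** The function $\phi$ is analytic near $[1/\Lambda,1-1/\Lambda]$. Its Chebyshev expansion gives $\phi=\sum_{r\ge0}\phi_r$ on this interval, where $\phi_r$ is a polynomial of degree at most $r$ and $|\phi_r|+|\phi_r'|\le C\varrho^r$ for some $\varrho<1$.

The entrywise image $\phi_r(WP^\top)$ has rank at most $(r+1)^K$. By Lemma B.1,
$$\|M^*\|_{\max}\le b\sqrt K+C\sum_r(r+1)^{K/2}\varrho^r .$$
Hence $M^*\in\mathcal G_{K_1}$ for a constant $K_1$.

Under (A.5), the matrix $\phi_r(WP^\top)-\phi_r(\hat W\hat P^\top)$ has rank at most $2(r+1)^K$ and $\|\cdot\|_n$-norm at most $C\varrho^r\epsilon\sqrt p$. The matrix $W\Theta^\top-\hat W\hat\Theta^\top$ has rank at most $2K$ and norm at most $C\epsilon\sqrt p$. All of these are supported on $S^*$. Applying Lemma B.1 to each and summing gives $M^*-L\in C_1\epsilon\sqrt p\,\mathcal B$ for a constant $C_1$.

**Step 4: contraction.** Apply Lemma B.2(b) to the nonrandom family $U=S^*$. Since $n\ge C\log(p/\delta)$, it holds with $\tau^2=2+p/n$ and probability at least $1-\delta/2$. Lemma B.3(iii), with $M^\circ=M^*$ and $a=0$, shows that the refitted matrix satisfies
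$$\frac1p\|Z-M^*\|_n^2\le C\Big(\frac1p+\frac{\tau\epsilon}{\sqrt p}\Big)\le\frac{\epsilon^2}2+C_2\Big(\frac1n+\frac1p\Big).$$
For large $n$ and $p$, the right side is at most $\epsilon_0^2$, so the argument can be repeated. After $\lceil\log_2p\rceil$ refits, $\epsilon^2\le C(1/n+1/p)$. Now (A.5) gives (4.1).

Finally, by (A.5) and (A.6), the regression of $\check M_{\cdot I}$ on $\hat W$ estimates $\Theta_{I\cdot}$ to within $C\epsilon_0$, uniformly in $I$. Taking $\epsilon_0$ small enough that $C\epsilon_0<1/(2\Lambda)$ gives the exact supports. ∎

#### A.5 Proof of Theorem 4.4

Parts (a) and (c) use the same construction. Take two disjoint groups of $q$ words, a uniformly random perfect matching $\varpi$ between them, and independent uniform signs $\xi_1,\dots,\xi_n$. In document $i$, give each matched pair the coefficient $\xi_iu$. With $v=\tanh u$, the likelihood ratio against the uniform law is
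$$\mathcal R_{\varpi,\xi}=\prod_i\prod_{\{j,l\}\in\varpi}(1+\xi_iv\,x_{ij}x_{il}).$$
The union of two matchings splits into alternating cycles. If these have half-lengths $\ell_1,\dots,\ell_N$, expansion in characters gives
$$\mathbb E_0\,\mathcal R_{\varpi,\xi}\mathcal R_{\varpi',\xi'}=\prod_i\prod_{r=1}^N\{1+(\xi_i\xi_i'v^2)^{\ell_r}\}.\tag{A.7}$$

For independent matchings, the $\ell_r$ are the cycle lengths of a uniform permutation of $q$ points. We use two standard facts (Arratia et al., 2003). First, $\mathbb E2^N=q+1$. Second, the joint factorial moments of the cycle counts are at most those of independent Poisson variables with means $1/\ell$. The second fact gives $\mathbb E\prod_r(1+y_{\ell_r})\le\exp(\sum_\ell y_\ell/\ell)$ for $y_\ell\ge0$.

**(a)** Use the construction on the words other than $1$ and $2$, with $q=\lfloor(p-2)/2\rfloor$. Define $\beta_0>1/2$ by $\tanh\beta_0=\tanh^21$. Consider two hypotheses.

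- Under $H_0$, add $\theta^*_{i\{1,2\}}=\beta_0$ for all $i$.
- Under $H_1$, add instead $\theta^*_{i\{1\}}=\theta^*_{i\{2\}}=\xi_i$.

In both cases $M^*$ has at most two distinct rows, so some document is $\frac12$-typical. Thus $\{1,2\}\in S^*(\frac12,\frac12)$ under $H_0$, whereas $\{1,2\}\notin S^*$ under $H_1$. After averaging over $\xi$, the pairs $(x_{i1},x_{i2})$ have the same joint law under both hypotheses.

If $n\ge p$, take $u=0$. The two laws of the data then coincide. Distinct rows are $2\sqrt2>\sigma$ apart, so Assumption 4.1 holds with $\gamma=0$.

If $n<p$, take $u=1/(20\sqrt n)$. Distinct rows are at least $2u\sqrt q>\sigma$ apart when $c$ is small, so the assumption again holds. Fix $\xi$ and apply (A.7) with $\xi'=\xi$ and $y_\ell=(1+v^{2\ell})^n-1\le2nv^{2\ell}$. After averaging over $\varpi$, the law of the remaining words has $\chi^2$-divergence at most $e^{4nv^2}-1\le e^{0.01}-1$ from the uniform law.

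Given $\xi$, those words are independent of the first two. So both hypotheses are within total variation $1/10$ of one common law. Every test then errs with probability at least $2/5$ under one of them.

**(b)** Take $\Theta$ as in Example 2.1 and $P\equiv1/2$. Let the rows of $W$ be the vectors $\frac12\mathbf e_k+\frac1{2K}\mathbf 1$, each used at least $\lfloor n/K\rfloor$ times. Consider two hypercubes of perturbations.

- Add $\pm cp^{-1/2}(\mathbf e_1-\mathbf e_2)$ to each row of $W$.
- Add $\pm cn^{-1/2}\mathbf 1$ to each row of $P$.

For small $c$, all these models satisfy the assumptions. Each law factorizes over blocks with at most $m+1$ bounded sufficient statistics, so $\mathrm{KL}(\mu_\theta,\mu_{\theta'})\le\frac{m+1}2\|\theta-\theta'\|_2^2$. Adjacent vertices of either hypercube therefore have total divergence at most $Cc^2$. Assouad's lemma gives lower bounds of order $1/p$ and $1/n$ for the loss with fixed labels.

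It remains to account for relabeling. The matrix $\Theta$ is the same throughout, and its columns are order $\sqrt p$ apart. Relabel a given estimate so as to best match $\Theta$. If this labeling does not minimize the full loss, the minimal loss is already bounded below by a constant. In either case, the loss under this labeling is at most a constant times the minimal loss.

**(c)** Use the construction with $q=\lfloor p/2\rfloor$. Let $\mathcal R^{\le d}$ be the projection of the averaged likelihood ratio onto polynomials of degree at most $d$. Let $Q(z)$ be the even part of $\prod_r(1+z^{\ell_r})$.

Characters of degree $2k$ carry the factor $v^k$. Averaging (A.7) over the signs therefore gives
$$\|\mathcal R^{\le d}\|^2-1=\sum_{1\le k\le d/4}v^{4k}\,\mathbb E\,[z^{2k}]Q(z)^n .$$
At $z_0=1/(N\sqrt n)$, we separate the terms that use one cycle from those that use several, and obtain
$$Q(z_0)\le1+Nz_0^2+\{(1+z_0)^N-1-Nz_0\}\le1+2/n .$$
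The coefficients of $Q$ are nonnegative, so $[z^{2k}]Q^n\le e^2(nN^2)^k$. The identity $\mathbb E2^N=q+1$ gives $\mathbb EN^{2k}\le\{C(k+\log p)\}^{2k}$. Hence
$$\|\mathcal R^{\le d}\|^2-1\le e^2\sum_{k\ge1}(C\eta)^{2k}\le C\eta^2 .$$
The claim follows from Cauchy–Schwarz. ∎

### Appendix B: Technical Lemmas

**Lemma B.1.** *If $Z$ has rank at most $K'$, then $\|Z\|_{\max}\le\sqrt{K'}\max_{i,I}|Z_{iI}|$. If $Z$ is also supported on a $D'$-sparse family, then $Z\in\sqrt{mD'K'}\,\|Z\|_n\,\mathcal B$.*

*Proof.* By John's theorem, the row space has a Euclidean norm $|\cdot|$ with $|y|\le\|y\|_\infty\le\sqrt{K'}|y|$. The coordinate functionals have dual norm at most $\sqrt{K'}$, which gives the first claim.

For the second, the singular value decomposition gives $Z_{iI}=\langle u_i,v_I\rangle$ with $n^{-1}\sum_i\|u_i\|_2^2\le1$ and $\sum_I\|v_I\|_2^2=K'\|Z\|_n^2$, where $v_I=0$ off the support. Put $\lambda_j=(\sum_{I\ni j}\|v_I\|_2)^2$. The double sum in Definition 3.2 is at most $\sqrt{\lambda_j\lambda_l}$, and $\sum_j\lambda_j\le mD'K'\|Z\|_n^2$. Rescaling completes the proof. ∎

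For either type of noise variable, write $\zeta_i(I,J)=\zeta_i(\min I,I,J)$, and set this to zero if $\min I\notin J$.

**Lemma B.2 (Uniform noise bound).** *Consider the inequality*
$$\Big|\frac1n\sum_i\sum_{I\in F}\sum_JY_{iI}Z_{iJ}\,\zeta_i(I,J)\Big|\le C\tau\|Y\|_{\max}.\tag{B.1}$$
*Each of the following holds with probability at least $1-\delta$, for both noise types and all matrices $Y$.*

*(a) Inequality (B.1) holds with $\tau=\tau_1$ for all $2D$-sparse $F$ and all $Z\in\mathcal B$.*

*(b) Let $U\supseteq S^*$ be a fixed $2D$-sparse family. Inequality (B.1) holds with $\tau^2=1+\{p+\log(1/\delta)\}/n$ for all $F\subseteq U$ and all $Z\in\mathcal B$ supported on $U$.*

*Proof.* By scaling, assume that $Y_{iI}=\langle y_i,z_I\rangle$ with all vectors of norm at most one. Write $Z_{iJ}=\langle u_i,v_J\rangle$ as in Definition 3.2. For $\alpha=(I,J)$ with $I\cap J\ne\emptyset$, put
$$g_\alpha=z_I\otimes v_J,\qquad\hat\Sigma_{\alpha\alpha'}=\frac1n\sum_i\zeta_i(\alpha)\zeta_i(\alpha').$$
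All sums over $\alpha$ below have $I\in F$. The expression in (B.1) equals $n^{-1}\sum_i\langle y_i\otimes u_i,\sum_\alpha\zeta_i(\alpha)g_\alpha\rangle$. By Cauchy–Schwarz, its square is at most
$$\sum_{\alpha,\alpha'}\hat\Sigma_{\alpha\alpha'}\langle g_\alpha,g_{\alpha'}\rangle.\tag{B.2}$$
Note that $|\langle g_\alpha,g_{\alpha'}\rangle|\le|\langle v_J,v_{J'}\rangle|$, and that each $J$ meets at most $2mD$ members of $F$.

(a) Over all possible indices, $\hat\Sigma$ has at most $p^{4m}$ entries. By Hoeffding's inequality, with probability at least $1-\delta$, they are all within $C\sqrt{\log(p/\delta)/n}$ of their means. This event does not depend on $F$. Since
$$\sum_{J,J'}|\langle v_J,v_{J'}\rangle|\le\sum_{j,l}\frac{\lambda_j+\lambda_l}2\le p,$$
the deviations contribute at most $Cp\sqrt{\log(p/\delta)/n}$ to (B.2).

By (N), $\mathbb E\hat\Sigma_{\alpha\alpha'}=0$ unless $I$ meets $J'\cup N[I']$. In that case, some $j\in J$ and $l\in J'$ are within distance three in the graph of $F\cup S^*$. This graph has degree at most $3mD$. So the means contribute at most
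$$C\sum_{\operatorname{dist}(j,l)\le3}\frac{\lambda_j+\lambda_l}2\le C .$$

(b) Only the indices with $I,J\in U$ are needed, and there are at most $Cp$ of them. Since $\sum_\alpha\|g_\alpha\|_2^2\le C\sum_j\lambda_j\le C$, the sum (B.2) is at most $C\|\Xi\|_{\rm op}^2/n$, where $\Xi=(\zeta_i(\alpha))_{i,\alpha}$ ranges over all these indices.

We use the coding device of Besag (1974). Color the indices with at most $C$ colors, so that distinct indices of one color have sets $I$ at distance at least two in the graph of $U$. Fix a color and condition on the words outside its sets $I$. The blocks $x_I$ are then independent. By (N), each variable of that color is bounded, is centered, and depends only on its own block.

Hoeffding's lemma within colors and Hölder's inequality across colors give
$$\mathbb E\exp\langle t,\Xi_{i\cdot}\rangle\le\exp(C\|t\|_2^2).$$
The rows of $\Xi$ are independent, so $y^\top\Xi t$ is sub-Gaussian with a constant parameter for all unit vectors $y,t$. A union bound over $1/4$-nets of the two spheres gives $\|\Xi\|_{\rm op}^2\le C\{n+p+\log(1/\delta)\}$ with the stated probability. ∎

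**Lemma B.3 (From fit to coefficients).** *Let $Z,M^\circ\in\mathcal G_K$, where $M^\circ$ is supported on $S^*$ and $\|M^\circ-M^*\|_n\le a$. Suppose that $\Delta=Z-M^\circ\in R\mathcal B$ and $\mathcal L(Z)\le\mathcal L(M^\circ)+1$. On the event of Lemma B.2(a), the following hold.*

*(i) $\|\Delta\|_h^2\le C(1+a^2+\tau R)$.*

*(ii) For every $2D$-sparse family $F$ of $s$-sets, $\|\Delta_F\|_n^2\le C(\|\Delta^{(\le s)}\|_h^2+\sqrt K\tau R)$.*

*On the event of Lemma B.2(b), the following holds.*

*(iii) If $\Delta$ is supported on $U$, then $\|\Delta\|_n^2\le C(1+a^2+\sqrt K\tau R)$.*

*Proof.* (i) All local fields lie in $[-b,b]$, so strong convexity gives
$$\frac{\|\Delta\|_h^2}{2\cosh^2b}\le1+\frac1n\sum_{i,j}\{x_{ij}-\tanh h_{ij}(M^\circ)\}h_{ij}(\Delta).$$
By (3.2), replacing $M^\circ$ by $M^*$ inside the braces changes the right side by at most $\sqrt{mD}\,a\|\Delta\|_h$. The remaining sum is at most $C\tau R$. This is (B.1) for $\zeta^1$, with $F$ the family of singletons and $Y$ the all-ones matrix. Solving the quadratic inequality proves (i).

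(ii) Apply (S.1) with $v=\Delta_{i\cdot}$ and $j=j_I:=\min I$. Multiply by $\Delta_{iI}/n$ and sum over $i$ and $I\in F$ to get
$$\|\Delta_F\|_n^2=\frac1n\sum_i\sum_{I\in F}\Delta_{iI}\,\psi_{i,I\setminus j_I}(x_i)\,h_{ij_I}(\Delta^{(\le s)})-\frac1n\sum_i\sum_{I\in F}\sum_J\Delta_{iI}\Delta_{iJ}\,\zeta_i^2(I,J).$$
Each word equals $j_I$ for at most $2D$ members of $F$. So the first term is at most $e^{2mb}\sqrt{2D}\,\|\Delta_F\|_n\|\Delta^{(\le s)}\|_h$. Since $\|\Delta\|_{\max}\le2b\sqrt K$, inequality (B.1) with $Y=\Delta$ bounds the second term by $C\sqrt K\tau R$. This proves (ii).

(iii) The proofs of (i) and (ii) remain valid for $F\subseteq U$. Let $F$ be the order-$s$ part of $U$. By (3.2),
$$\|\Delta^{(s)}\|_n^2\le C\Big(1+a^2+\sqrt K\tau R+\sum_{s'>s}\|\Delta^{(s')}\|_n^2\Big).$$
Apply this for $s=m,\dots,1$ and sum. ∎
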